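\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Opt}{\mathcal R_n^\star}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Refine}{Refine}

\title{Minimax-Optimal Learning under Exact Invariances:\\ Efficient Algorithms and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
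Group invariances reduce the number of samples needed for regression, but the computational cost of realizing the whole reduction has not been determined. \citet{stjj26} recently gave an exactly invariant, polynomial-time estimator for Sobolev regression of order $s>d/2$ on a $d$-dimensional manifold, for any compact group. Its rate is that of the problem without symmetry, and they asked whether the sharp invariant rate can be reached efficiently or whether there is a computational gap. We answer this question. First, under their assumptions and with their oracles, an exactly invariant estimator computable in cubic time attains the invariant minimax rate and its exact asymptotic constant. It draws logarithmically many group elements, where the earlier method draws polynomially many. Second, given also uniform samples from the manifold, we compute an exactly invariant estimator whose risk is at most $10$ times the minimax risk, for every manifold, group, sample size and $s>0$. Its runtime is polynomial whenever $s=\Omega(d)$. We also determine the minimax rate for all $s>0$; at low smoothness it is set by the smallest orbits instead of the quotient space. Finally, the range $s=\Omega(d)$ is nearly the largest possible: for every $\eta>0$, achieving any constant factor for all $s\ge d^{1-\eta}$ is NP-hard under randomized reductions, even on tori.
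\end{abstract}

\noindent\textbf{Keywords:} group invariances, minimax estimation, Sobolev regression, computational--statistical trade-offs

\tableofcontents

\section{Introduction}

A symmetry of a regression function is a source of statistical information. A finite group multiplies the effective sample size by its order, and a group with orbits of positive dimension lowers the effective dimension of the data \citep{bietti21,tj23}. The standard way to collect this gain is to average a kernel over the group, which is out of reach when the group is very large or infinite.

Spectral averaging \citep{stjj25,stjj26} avoids that cost. It estimates Laplace--Beltrami coefficients and projects them onto the vectors fixed by a few group elements. For Sobolev functions of order $s>d/2$ on a $d$-dimensional manifold, \citet[Theorem~4.2]{stjj26} obtain in this way an exactly invariant estimator, computable in polynomial time, with risk $\mathcal O(n^{-2s/(2s+d)})$. This rate is also attainable by ignoring the group. Can an efficient, exactly invariant learner collect the statistical gain as well? Section~4.2 of their paper leaves this open.

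\subsection{Our Contributions}

\paragraph{The sharp invariant risk in polynomial time.}
Let $q$ be the dimension of the quotient $\M/G$. We replace $d$ by $q$ in the rate and obtain the best possible leading constant.

\begin{theorem}[Informal version of Theorem~\ref{thm:sharp}]
For $s>d/2$ and any compact group, an algorithm using $\mathcal O(\log n)$ random group elements and $\mathcal O(n^3)$ operations returns, with high probability, an exactly invariant estimator whose worst-case risk is $1+o(1)$ times the invariant minimax risk. This risk is of order $n^{-2s/(2s+q)}$.
\end{theorem}

For example, for functions on the sphere $S^d$ that are invariant under the rotations fixing a pole, the guarantee improves from $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+1)}$.

\paragraph{Optimality at every sample size and smoothness.}
An asymptotic statement says little when the dimension or the group is large compared with $n$. Our second result has no hidden constants, and it drops the assumption $s>d/2$.

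\begin{theorem}[Informal version of Theorems~\ref{thm:uniform} and~\ref{thm:rough}]
For every manifold, compact group, $n$ and $s>0$, an exactly invariant estimator with at most $10$ times the minimax risk can be computed in time $n^{\mathcal O(1+d/s)}$, given uniform samples from the manifold. The minimax rate is $n^{-2s/\max\{2s+q,\,p\}}$, where $p$ is the largest codimension of an orbit.
\end{theorem}

\paragraph{A computational gap.}
The runtime above is polynomial when $s$ is at least a fixed multiple of $d$. Slightly below this range the problem is intractable.

\begin{theorem}[Informal version of Theorem~\ref{thm:hard}]
Let $\eta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner, invariant or not, comes within a constant factor of the minimax risk on all instances with $s\ge d^{1-\eta}$.
\end{theorem}

\paragraph{Tools and ideas.}
The improved exponent for $s>d/2$ rests on a simple observation: the cutoff suited to the invariant problem retains only $\mathcal O(n^{d/2s})$ ambient eigenfunctions, whatever the group. The exact constant needs more, because the randomness of the inputs contributes as much variance as the label noise. We remove this contribution by repeatedly fitting residuals. For the factor $10$, we calibrate a ridge penalty by playing the minimax game on simulated inputs. For hardness, we show that a near-optimal learner, when given pure noise, must sometimes output the lowest invariant frequency, and we encode a graph coloring in that frequency.

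\section{Related Work}

The statistical gain from invariance was quantified by \citet{bietti21} for finite groups on spheres, and by \citet{tj23} for compact Lie groups on manifolds. The latter identify the rate $n^{-2s/(2s+q)}$ and its dependence on $\vol(\M/G)$, up to constants, using the fully averaged kernel. \citet{stjj25} introduced spectral averaging for finite groups, and \citet{stjj26} extended it to compact groups by sampling the constraints. We take from them the idea of computing invariant eigenfunctions as common fixed vectors. \citet{twj26} show that augmenting with a random subset of the group matches the rates of full augmentation up to constants, but the resulting estimator is only approximately invariant. Their operator-norm bound, in the spirit of \citet{ar94}, already implies that $\mathcal O(\log(r/\delta))$ samples determine the fixed space of an $r$-dimensional representation. Proposition~\ref{prop:haar} finds this number up to an additive constant, by an averaging argument related to bounds on the mean dimension of fixed spaces \citep{gm11}.

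Our estimators build on classical minimax theory. The shrinkage weights and the form of the constant are due to \citet{pinsker80}, and our asymptotic lower bound follows \citet{bl95}. Fitting residuals on fresh samples is the multilevel method of \citet{krieg19}. \citet{pwx24} characterize, up to a universal constant, the minimax risk over an ellipsoid under random design, by a trace functional attained by a ridge estimator. That characterization underlies Theorem~\ref{thm:uniform}, and we reprove the part we use. Solving games by online learning goes back to \citet{fs99} and was applied to minimax estimation by \citet{gupta20}. We combine these ideas into an exactly invariant procedure for the infinite-dimensional problem, with a runtime bound that holds for every manifold and group.

\citet{kiani24} prove correlational statistical query lower bounds for symmetric networks. Our lower bound applies to all efficient learners. It borrows the rank-one test of \citet{ak14}, which \citet{bglr25} developed for real subspaces and lattices, and the isolation method of \citet{vv86}. Running the learner on noise is a Gaussian counterpart of the label guessing by which \citet{bkst25} derive sample--time trade-offs in PAC learning from NP-hardness.

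\section{Problem Statement}

\paragraph{Data and function class.}
Let $\M$ be a smooth, connected, compact, boundaryless Riemannian manifold of dimension $d\ge1$, with normalized volume $\mu$. Let $G$ be a compact group of isometries of $\M$; it is a Lie group by the Myers--Steenrod theorem. We observe $n\ge2$ independent pairs
\[
y_i=f^\star(x_i)+\varepsilon_i,\qquad x_i\sim\mu,\qquad \E[\varepsilon_i\mid x_i]=0,\qquad \E[\varepsilon_i^2\mid x_i]\le\sigma^2 .
\]
The risk of an estimator is $\Risk(\widehat f)=\E\|\widehat f-f^\star\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$.

Let $D_\lambda$ count the Laplace--Beltrami eigenvalues that are at most $\lambda$, with multiplicity, and put $\alpha=2s/d$. As in \citet{stjj26}, the squared Sobolev norm gives the $\lambda$-eigenspace the weight $D_\lambda^\alpha$. The group preserves each eigenspace. Hence the invariant functions have an orthonormal basis of eigenfunctions $\psi_1\equiv1,\psi_2,\dots$, with nondecreasing eigenvalues $\lambda_j$ and weights $w_j=D_{\lambda_j}^\alpha\ge w_1=1$. The target lies in the invariant Sobolev ball
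\[
\F=\Big\{\sum\nolimits_j\theta_j\psi_j:\ \sum\nolimits_jw_j\theta_j^2\le R^2\Big\}.
\]
For $s\le d/2$ its members are defined only almost everywhere, which suffices to define the law of the data. Our benchmark is the minimax risk
\[
\Opt=\inf_{\widehat f}\ \sup_{f^\star\in\F}\Risk(\widehat f)\qquad\text{under }\mathcal N(0,\sigma^2)\text{ noise},
\]
where the infimum runs over all estimators, efficient or not. Our upper bounds hold for every noise law allowed above. The parameters $s,R,\sigma>0$ are known, and we write $\nu=nR^2/\sigma^2$.

\paragraph{Orbits and the quotient.}
Let $q$ and $p$ be the smallest and largest codimension of an orbit, so that $q=\dim(\M/G)\le p\le d$. If $q=0$, only constants are invariant and the problem is that of estimating a mean; we therefore assume $q\ge1$ in asymptotic statements. With $\omega_k$ the volume of the unit ball in $\mathbb R^k$, define
\[
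\kappa=\frac{\omega_q\vol(\M/G)}{(\omega_d\vol(\M))^{q/d}},
\]
where $\vol(\M/G)$ is the Riemannian volume of the principal part of the quotient. For a finite group, $p=q=d$ and $\kappa=1/|G|$.

\paragraph{Oracles and cost.}
We use the oracles of \citet{stjj26}. An algorithm may evaluate an orthonormal eigenbasis, listed by eigenspace; draw Haar-uniform elements $g\in G$; and query the orthogonal matrix $D(g)$ by which $g$ acts on the retained eigenspaces. Upper bounds count oracle calls and exact real operations, with an $N\times N$ symmetric eigendecomposition costing $\mathcal O(N^3)$. Algorithm~\ref{alg:game} additionally draws unlabeled points from $\mu$. None of our three algorithms needs to know $p$, $q$ or $\kappa$.

\section{Main Results}

\subsection{The Exact Minimax Risk in Polynomial Time}

We first compute the invariant eigenfunctions below a cutoff. For a representation of dimension $r$, \citet[Proposition~4.1]{stjj26} draw $\mathcal O(r^2+r\log(1/\delta))$ group elements. Far fewer are needed.

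\begin{proposition}\label{prop:haar}
Let $D$ be a continuous orthogonal representation of $G$ on $\mathbb R^r$, let $V_g=\ker(I-D(g))$, and let $S$ consist of $k$ independent Haar samples. Then
\begin{equation}\label{eq:fixed}
\bigcap_{g\in S}V_g=\bigcap_{g\in G}V_g
\end{equation}
holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $k\ge\log_2(r/\delta)$;
\item[(b)] $k\ge\log_2(|G/G^0|/\delta)+2$, where $G^0$ is the identity component.
\end{enumerate}
Conversely, for every $r$ there are $G$ and $D$ for which probability $1-\delta\ge1/2$ requires $k\ge\log_2(r/\delta)-1$.
\end{proposition}

\begin{algorithm}[ht]
\caption{Invariant Eigenbasis}\label{alg:basis}
\begin{algorithmic}[1]
\REQUIRE Cutoff $\Lambda\ge1$; failure probability $\delta\in(0,1)$
\STATE Retain the eigenspaces with $D_\lambda^\alpha\le\Lambda$; their total dimension is $r\le\Lambda^{1/\alpha}$
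\STATE Draw a list $S$ of $\lceil\log_2(r/\delta)\rceil$ Haar samples
\STATE In each retained eigenspace, find an orthonormal basis of $\ker\sum_{g\in S}(2I-D(g)-D(g)^\top)$
\STATE \textbf{return} the resulting functions $\psi_j$ and their weights $w_j$
\end{algorithmic}
\end{algorithm}

The quadratic form of the matrix in line~3 is $v\mapsto\sum_{g\in S}|v-D(g)v|^2$. So when \eqref{eq:fixed} holds, Algorithm~\ref{alg:basis} returns exactly an invariant eigenbasis up to weight $\Lambda$. We then say that it \emph{succeeds}. This event does not involve the data, and our risk bounds are conditional on it.

Given a current estimate $f_0$, a block $I\subseteq[n]$ and weights $c\in[0,1]^N$, define
\[
\Refine(f_0,I,c)=\sum_{j=1}^Nc_j\Big(\langle f_0,\psi_j\rangle+\frac1{|I|}\sum_{i\in I}\big(y_i-f_0(x_i)\big)\psi_j(x_i)\Big)\psi_j .
\]
Spectral averaging is the case $f_0=0$, $c=\mathbf 1$. Algorithm~\ref{alg:sharp} spends a vanishing fraction of the data on a good $f_0$, and then applies Pinsker's weights.

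\begin{algorithm}[ht]
\caption{Spectral Averaging with Residual Refinement}\label{alg:sharp}
\begin{algorithmic}[1]
\STATE Run Algorithm~\ref{alg:basis} with $\Lambda=1+\nu$
\STATE Solve $\sum_j\sqrt{w_j}\,(\sqrt\tau-\sqrt{w_j})_+=\nu$ for $\tau$; the left side is piecewise linear in $\sqrt\tau$
\STATE Keep the $N$ functions with $w_j<\tau$, and set $c_j=1-\sqrt{w_j/\tau}$
\STATE Set $J=\lceil\ln n\rceil$ and $m=\lfloor n/(2J^2)\rfloor$; split $[n]$ into blocks $I_1,\dots,I_J$ of size $m$ and a remainder $I_\ast$
\STATE Set $f_0=0$ and $f_\ell=\Refine(f_{\ell-1},I_\ell,\mathbf 1)$ for $\ell=1,\dots,J$ (if $m=0$, set $f_J=0$)
\STATE \textbf{return} $\widehat f=\Refine(f_J,I_\ast,c)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sharp}
Suppose $q\ge1$ and $2s+q>p$; the second condition is automatic when $s>d/2$. Algorithm~\ref{alg:sharp} uses $\lceil\log_2(r/\delta)\rceil$ Haar samples and $\mathcal O(nr+r^3+r^2\log(n/\delta))$ operations, where $r\le(1+\nu)^{d/2s}$. With probability at least $1-\delta$ over these samples, its output is exactly $G$-invariant and satisfies $\sup_{f^\star\in\F}\Risk(\widehat f)\le(1+o(1))\rho_n$, where
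\[
\rho_n=\Big(\frac{(2s+q)R^2}{q}\Big)^{\frac q{2s+q}}\Big(\frac s{s+q}\cdot\frac{\kappa\sigma^2}n\Big)^{\frac{2s}{2s+q}}.
\]
Moreover, $\Opt=(1+o(1))\rho_n$. Here $n\to\infty$ with $\M,G,s,R,\sigma$ fixed.
\end{theorem}

For $s>d/2$ we have $r\le1+\nu$, so the cost is at most cubic in $n$, whatever the dimension and the group. By Proposition~\ref{prop:haar}(b), the number of Haar samples can be made independent of $n$ if a bound on $|G/G^0|$ is known.

\paragraph{Proof sketch for Theorem~\ref{thm:sharp}.}
A refinement on $m$ points multiplies the inherited squared error by at most $K/m$, where $K=\sup_x\sum_{j\le N}\psi_j(x)^2$. Averaging the heat kernel along orbits gives $K=\mathcal O(n^{p/(2s+q)})$. Thus refinement is a strong contraction when $2s+q>p$, and only the label noise and the shrinkage bias survive.

\subsection{Optimality at Every Sample Size and Smoothness}

Given $n$ points, let $X=(\psi_j(x_i))\in\mathbb R^{n\times N}$ be their design matrix. For $\Omega\succ0$, define the ridge map
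\[
A_\Omega(X)=(X^\top X+\sigma^2\Omega^{-1})^{-1}X^\top .
\]
In Algorithm~\ref{alg:game}, an adversary moves the prior covariance $\Omega$ toward the directions in which the current ridge estimator is most biased. The output averages the learner's responses. Below, $\Pi$ is the Frobenius projection onto $\mathcal Q=\{Q\succeq0:\tr Q\le1\}$, which costs one eigendecomposition.

\begin{algorithm}[ht]
\caption{Spectral Averaging with Calibrated Ridge Penalties}\label{alg:game}
\begin{algorithmic}[1]
\STATE Set $\epsilon=1/400$; run Algorithm~\ref{alg:basis} with $\Lambda=(1+\nu)^2/\epsilon^2$ to get $\psi_1,\dots,\psi_N$ and $W=\operatorname{diag}(w_j)$
\STATE Set $\zeta=\epsilon R^2/\tr W$, \ $L=R^2\sqrt N(1+R^2/\zeta)$, \ $T=\lceil L^2\Lambda/R^4\rceil$, \ $Q_1=0$
\FOR{$t=1,\dots,T$}
\STATE $\Omega_t\gets R^2W^{-1/2}Q_tW^{-1/2}+\zeta I$
\STATE Draw $n$ fresh points from $\mu$, with design matrix $X_t$; set $B_t\gets I-A_{\Omega_t}(X_t)X_t$
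\STATE $Z_t\gets R^2W^{-1/2}B_t^\top B_tW^{-1/2}$ and $Q_{t+1}\gets\Pi\big(Q_t+Z_t/(L\sqrt T)\big)$
\ENDFOR
\STATE On the observed data $(X,y)$, compute $\widehat\theta=\frac1T\sum_tA_{\Omega_t}(X)\,y$
\STATE \textbf{return} $\widehat f=\sum_j\widehat\theta_j\psi_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:uniform}
For all $\M$, $G$, $n$ and $s,R,\sigma>0$, Algorithm~\ref{alg:game} uses at most $(n+\log(1/\delta))(2+\nu)^{\mathcal O(1+d/s)}$ operations, with an absolute constant in the exponent. With probability at least $1-\delta$ over its Haar samples, its output is exactly $G$-invariant and
\[
\sup_{f^\star\in\F}\Risk(\widehat f)\le10\,\Opt ,
\]
where the risk averages over the data and the simulated points.
\end{theorem}

The next theorem identifies the rate attained by Algorithm~\ref{alg:game} in the cases outside Theorem~\ref{thm:sharp}.

\begin{theorem}\label{thm:rough}
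If $q\ge1$ and $2s+q\le p$, then $\Opt=\Theta(n^{-2s/p})$ as $n\to\infty$ with $\M,G,s,R,\sigma$ fixed.
\end{theorem}

\begin{remark}
The slower rate comes from tall invariant bumps around the smallest orbits, which the sample can miss. For $SO(4)$ acting on $S^4$ and $s=1$, we have $q=1$ and $p=4$, so the minimax rate is $n^{-1/2}$ and not $n^{-2/3}$. In particular, the quotient rate, which \citet[Theorem~4.1]{tj23} state for $s>q/2$, needs an additional hypothesis when $2s+q<p$.
\end{remark}

\subsection{A Computational--Statistical Gap}

Let $\M=\mathbb R^d/\Z^d$. A lattice $\mathcal L\subseteq\Z^d$ defines the compact group of translations
\[
G_{\mathcal L}=\{g\in\M:\langle z,g\rangle\in\Z\text{ for all }z\in\mathcal L\}.
\]
By Pontryagin duality, its invariant frequencies are exactly the elements of $\mathcal L$. The learner receives a basis of $\mathcal L$, and so knows the group completely.

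By an \emph{efficient learner} we mean a randomized Turing machine that reads binary digits of the data on demand and runs in time polynomial in $n$, $d$ and the description of $(\mathcal L,s)$. It outputs a circuit computing $\widehat f(x)$ from the leading digits of $x$. The output need not be invariant or smooth.

\begin{theorem}\label{thm:hard}
Fix $C\ge1$ and $\eta>0$, and let $R=\sigma=1$. Suppose an efficient learner achieves $\sup_{f^\star\in\F}\Risk(\widehat f)\le C\,\Opt$ under Gaussian noise for all $d$, $n$, $G_{\mathcal L}$ and all rational $s\ge\max\{d^{1-\eta},q\}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\paragraph{Scope of the results.}
Theorem~\ref{thm:hard} concerns a constant that is uniform over instances, as in Theorem~\ref{thm:uniform}. It does not concern the limit $n\to\infty$ on a fixed manifold. It also counts bit operations, whereas our upper bounds count real operations. All results assume uniform inputs and a known group; we do not treat symmetry discovery.

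\section{Conclusion}

For $s>d/2$, requiring exact invariance and polynomial time costs nothing statistically, even in the leading constant. The minimax risk remains efficiently attainable within a universal factor whenever $s=\Omega(d)$, and this fails at $s=d^{1-\eta}$ unless $\mathrm{NP}=\mathrm{RP}$. It remains open what happens between these two ranges, and whether the factor $10$ can be lowered to $1+\epsilon$ at every sample size.

\appendix

\section{Preliminaries on Spectra, Groups and Estimation}

We use the following known results.

\paragraph{Weyl laws.}
As $\lambda\to\infty$,
\[
D_\lambda\sim\frac{\omega_d\vol(\M)}{(2\pi)^d}\lambda^{d/2},\qquad
\#\{j:\lambda_j\le\lambda\}\sim\frac{\omega_q\vol(\M/G)}{(2\pi)^q}\lambda^{q/2};
\]
see \citet{bh78}, \citet{donnelly78} and \citet[Theorem~4.4]{tj23}. Consequently $w_j\asymp(1+\lambda_j)^s$, and
\begin{equation}\label{eq:weyl}
N(t):=\#\{j:w_j\le t\}\sim\kappa\,t^{q/2s}\qquad(t\to\infty).
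\end{equation}

\paragraph{Heat kernel.}
There is a constant $C$, depending on $\M$, such that the heat kernel satisfies $H_u(x,x')\le Cu^{-d/2}\exp(-\dist(x,x')^2/(Cu))$ for $0<u\le1$ \citep{ly86}.

\paragraph{Random generation.}
Two independent Haar elements of a connected compact Lie group almost surely generate a dense subgroup. This is classical; see \citet[Theorem~3.8]{cdm26}.

\paragraph{The van Trees inequality.}
Let $\xi\in\mathbb R^N$ have independent coordinates with density $\varphi^2$, where $\varphi$ is Lipschitz and compactly supported, and put $\mathcal I=4\int(\varphi')^2$. Let $\theta=B\xi$ with $B$ invertible, and let $y\sim\mathcal N(X\theta,\sigma^2I)$ for a fixed matrix $X$. Every estimator satisfies
\begin{equation}\label{eq:vt}
\E|\widehat\theta-\theta|^2\ge\tr\big[\big(\mathcal I\,(BB^\top)^{-1}+X^\top X/\sigma^2\big)^{-1}\big]
\end{equation}
\citep{vt68,gl95}. We apply this conditionally on the inputs, with $\widehat\theta_j=\langle\widehat f,\psi_j\rangle$.

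\paragraph{Online gradient ascent.}
Let $\mathcal Q$ be a closed convex subset of a Euclidean unit ball with $0\in\mathcal Q$, and let $\Pi$ be the projection onto it. Suppose $|Z_t|\le L$, $Q_1=0$ and $Q_{t+1}=\Pi(Q_t+Z_t/(L\sqrt T))$. Telescoping $|Q_t-Q|^2$, as in \citet{zinkevich03}, gives
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\langle Z_t,Q-Q_t\rangle\le L\sqrt T\qquad\text{for all }Q\in\mathcal Q .
\end{equation}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:haar}}

\noindent\textbf{Step 1: One sample halves the excess dimension.}
Let $V^G=\bigcap_{g\in G}V_g$, and recall that $\E D(g)$ is the orthogonal projector onto $V^G$. Fix a subspace $U\perp V^G$ with projector $P_U$. Extend an orthonormal basis of $U\cap V_g$ to an orthonormal basis $(u_i)$ of $U$. Since $\langle u_i,D(g)u_i\rangle\ge-1$,
\[
\tr(P_UD(g))\ge2\dim(U\cap V_g)-\dim U .
\]
The left side has mean zero, so $\E\dim(U\cap V_g)\le\frac12\dim U$. By induction, $(V^G)^\perp\cap\bigcap_{g\in S}V_g$ has expected dimension at most $r2^{-k}$. It is zero exactly when \eqref{eq:fixed} holds, so Markov's inequality gives (a).

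\medskip\noindent\textbf{Step 2: A bound independent of $r$.}
In the regular representation of $G/G^0$, the fixed space of a subgroup has dimension equal to its index. By (a), the first $k-2$ samples therefore generate $G/G^0$ with probability at least $1-\delta$. Condition on them, and choose in each component $c$ of $G$ an element $h_c$ of the subgroup they generate. If a fresh sample $g$ lies in $c$, then $h_c^{-1}g$ is Haar distributed on $G^0$. The last two samples thus supply two independent Haar elements of $G^0$. So $S$ almost surely generates a dense subgroup of $G$, and continuity gives (b).

\medskip\noindent\textbf{Step 3: The converse.}
Let $\{\pm1\}^r$ act by diagonal matrices. Then \eqref{eq:fixed} has probability $(1-2^{-k})^r\le\exp(-r2^{-k})$. If this is at least $1-\delta\ge1/2$, then $r2^{-k}\le-\ln(1-\delta)\le2\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

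Write $f^\star=\sum_j\theta_j\psi_j$. We need two lemmas.

\begin{lemma}\label{lem:refine}
Let $f_0$ be independent of the block $I$, let $K=\sup_x\sum_{j\le N}\psi_j(x)^2$, and put $c_j=0$ for $j>N$. Then
\[
\E\|\Refine(f_0,I,c)-f^\star\|^2\le\sum_j(1-c_j)^2\theta_j^2+\frac{\sigma^2}{|I|}\sum_jc_j^2+\frac K{|I|}\,\E\|f_0-f^\star\|^2 .
\]
\end{lemma}

\begin{proof}
Condition on $f_0$. The $j$th output coefficient has mean $c_j\theta_j$, which gives the first term. By independence, the variances sum to at most
\[
\frac1{|I|^2}\sum_{i\in I}\E\Big[\big(\sigma^2+(f^\star-f_0)(x_i)^2\big)\sum_jc_j^2\psi_j(x_i)^2\Big].
\]
Use $\E\psi_j(x_i)^2=1$ on the part containing $\sigma^2$, and $\sum_jc_j^2\psi_j^2\le K$ on the rest.
\end{proof}

\begin{lemma}\label{lem:kernel}
There is $C_0\ge1$, depending on $\M,G,s$, such that for all $t>0$,
\[
N(t)\le C_0t^{q/2s},\qquad K(t):=\sup_x\sum_{w_j\le t}\psi_j(x)^2\le C_0t^{p/2s}.
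\]
\end{lemma}

\begin{proof}
Both quantities vanish for $t<1$, and the first bound follows from \eqref{eq:weyl}. Let $a=d-p$, the smallest orbit dimension. We claim that for Haar-uniform $g$,
\begin{equation}\label{eq:return}
\mathbb P\big(\dist(x,gx)\le h\big)\le C_1h^a\qquad\text{for all }x\in\M,\ h>0 .
\end{equation}
This is trivial if $a=0$. Otherwise, given $x_0$, choose $Y_1,\dots,Y_a$ in the Lie algebra of $G$ whose vector fields are independent at $x_0$, and set $F_x(v)=\exp(\sum_iv_iY_i)x$. The derivative of $F_x$ at $v$ is continuous in $(x,v)$ and injective at $(x_0,0)$. By the mean value inequality in a chart, there is $c>0$ with
\[
\dist(F_x(v),F_x(v'))\ge c|v-v'|\qquad\text{for }v,v'\in[-c,c]^a
\]
and all $x$ near $x_0$. Finitely many such neighborhoods cover $\M$, so one $c$ serves for all $x$. A grid of spacing $3h/c$ then gives at least $(2c^2/3h)^a$ orbit points $g_ix$ at mutual distance at least $3h$. The events $\{\dist(g_ix,gx)\le h\}$ are disjoint, and by left invariance each has the probability in \eqref{eq:return}. The claim follows.

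Eigenfunctions orthogonal to all the $\psi_j$ average to zero over $G$. The heat kernel bound and \eqref{eq:return} thus give, for $0<u\le1$,
\[
\sum_je^{-u\lambda_j}\psi_j(x)^2=\E_gH_u(x,gx)\le Cu^{-d/2}\int_0^\infty e^{-z}\,C_1(Cuz)^{a/2}\,dz\le C_2u^{-p/2}.
\]
Take $u=t^{-1/s}$. Since $w_j\asymp(1+\lambda_j)^s$, the product $u\lambda_j$ is bounded by a constant whenever $w_j\le t$.
\end{proof}

\noindent\textbf{Step 1: The shrinkage weights.}
Put $\beta=s/q$. First define $\tau$ by line~2 of Algorithm~\ref{alg:sharp} with the sum over all $j\ge1$. The equation reads
\begin{equation}\label{eq:tau}
\tau\sum_jc_j(1-c_j)=\nu ,
\end{equation}
and $\tau\to\infty$ as $n\to\infty$. By \eqref{eq:weyl}, $N\sim\kappa\tau^{1/2\beta}$, and the empirical law of $(\sqrt{w_j/\tau})_{j\le N}$ converges to the law of $U^\beta$, with $U$ uniform on $[0,1]$. Hence
\[
\sum_jc_j\sim\frac{\beta N}{\beta+1},\qquad
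\sum_jc_j(1-c_j)\sim\frac{\beta N}{(\beta+1)(2\beta+1)},\qquad
\tau\sim\Big(\frac{(\beta+1)(2\beta+1)\nu}{\beta\kappa}\Big)^{\frac{2\beta}{2\beta+1}}.
\]
In particular $\tau=o(\nu)$, so for large $n$ the cutoff $1+\nu$ does not affect $\tau$. By \eqref{eq:tau},
\begin{equation}\label{eq:rho}
\frac{R^2}\tau+\frac{\sigma^2}n\sum_jc_j^2=\frac{\sigma^2}n\sum_jc_j\sim(2\beta+1)\frac{R^2}\tau\sim\rho_n .
\end{equation}

\medskip\noindent\textbf{Step 2: The upper bound.}
By Lemma~\ref{lem:kernel}, $K\le K(\tau)=\mathcal O(n^{p/(2s+q)})$. The exponent is below $1$, so $K/m\le1/e$ for large $n$. Let $E_\ell=\E\|f_\ell-f^\star\|^2$. Lemma~\ref{lem:refine} gives
\[
E_\ell\le R^2/\tau+\sigma^2N/m+E_{\ell-1}/e,\qquad E_0\le R^2 .
\]
Thus $E_J\le2(R^2/\tau+\sigma^2N/m)+R^2/n=\mathcal O(\rho_n\log^2n)$. In the last step, $(1-c_j)^2\le w_j/\tau$ for every $j$, including $j>N$, and $|I_\ast|\sim n$. Lemma~\ref{lem:refine} and \eqref{eq:rho} give, uniformly over $\F$,
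\[
\Risk(\widehat f)\le\frac{R^2}\tau+\frac{\sigma^2}{|I_\ast|}\sum_jc_j^2+\frac K{|I_\ast|}E_J=(1+o(1))\rho_n .
\]

\medskip\noindent\textbf{Step 3: The lower bound.}
Fix $\epsilon\in(0,1)$. Smoothly truncate the square root of the Gaussian density, then normalize and rescale. This gives a density $\varphi^2$ on some $[-a,a]$ with second moment $1$ and $\mathcal I\le1+\epsilon$. For $j\le N$, draw $\xi_j$ independently from it and set
\[
\theta_j=b_j\xi_j,\qquad b_j^2=(1-\epsilon)\frac{\sigma^2}n\cdot\frac{c_j}{1-c_j};
\]
the other coefficients are zero. The trace of the inverse is convex and $\E X^\top X=nI$. So by \eqref{eq:vt}, the Bayes risk is at least
\[
\sum_{j\le N}\Big(\frac{1+\epsilon}{b_j^2}+\frac n{\sigma^2}\Big)^{-1}\ge\frac{1-\epsilon}{1+\epsilon}\cdot\frac{\sigma^2}n\sum_jc_j\sim\frac{1-\epsilon}{1+\epsilon}\,\rho_n .
\]
Since $w_j=\tau(1-c_j)^2$ for $j\le N$, \eqref{eq:tau} gives $\sum_jw_jb_j^2=(1-\epsilon)R^2$, and each term is at most $R^2\tau/\nu$. By Hoeffding's inequality, the prior leaves $\F$ with probability at most $\exp(-2\epsilon^2\nu/(a^4\tau))$. This is $o(\rho_n)$, because $\nu/\tau\asymp n^{q/(2s+q)}$.

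Projecting an estimator onto the $L^2$ ball of radius $R$ does not increase its risk on $\F$, and bounds its loss under the prior by $(1+a)^2R^2$. Targets outside $\F$ then contribute $o(\rho_n)$ to the Bayes risk. Letting $\epsilon\to0$ gives $\Opt\ge(1-o(1))\rho_n$.

\medskip\noindent\textbf{Step 4: Invariance and running time.}
By Proposition~\ref{prop:haar}, Algorithm~\ref{alg:basis} succeeds with probability at least $1-\delta$, and $\widehat f$ is then a combination of invariant functions. Algorithm~\ref{alg:basis} costs $\mathcal O(r^3+r^2\log(r/\delta))$. A refinement costs $\mathcal O(|I|r+r^2)$ if residuals are accumulated in the ambient eigenbasis before changing basis. Summing over the $J+1$ blocks completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Condition on the success of Algorithm~\ref{alg:basis}, which gives exact invariance. For $A\in\mathbb R^{N\times n}$, $\Sigma\succeq0$ and $\Omega\succ0$, define
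\[
\mathcal E(A,\Sigma;X)=\tr\big[(I-AX)\Sigma(I-AX)^\top\big]+\sigma^2\|A\|_F^2,\qquad
\Phi(\Omega)=\E_X\tr\big[(\Omega^{-1}+X^\top X/\sigma^2)^{-1}\big].
\]
With $P=(X^\top X+\sigma^2\Omega^{-1})^{-1}$, we have $A_\Omega=PX^\top$ and $I-A_\Omega X=\sigma^2P\Omega^{-1}$. Hence $\mathcal E(A_\Omega,\Omega;X)=\sigma^2\tr P$, and
\begin{equation}\label{eq:bayes}
\E_X\,\mathcal E(A_\Omega(X),\Omega;X)=\Phi(\Omega).
\end{equation}

\noindent\textbf{Step 1: Every feasible covariance gives a lower bound.}
Suppose $\tr(W\Omega)\le R^2$. Write $W^{1/2}\Omega W^{1/2}=U\operatorname{diag}(b_j^2)U^\top$ with $U$ orthogonal, and put $B=W^{-1/2}U\operatorname{diag}(b_j)$, so that $BB^\top=\Omega$. Give each $\xi_j$ the density $\cos^2(\pi u/2)$ on $[-1,1]$, for which $\mathcal I=\pi^2$. Then $\theta=B\xi$ satisfies $\theta^\top W\theta=\sum_jb_j^2\xi_j^2\le R^2$, and \eqref{eq:vt} yields $\Phi(\Omega)\le\pi^2\Opt$.

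We have $\tr(W\Omega_t)\le(1+\epsilon)R^2$, and $\Phi(c\Omega)\le c\,\Phi(\Omega)$ for $c\ge1$. This gives the first of the bounds
\begin{equation}\label{eq:lower}
\Phi(\Omega_t)\le(1+\epsilon)\pi^2\Opt,\qquad\frac{R^2}{1+\nu}\le\pi^2\Opt .
\end{equation}
The second is the same argument applied to the single function $\psi_1\equiv1$ with $\Omega=R^2$.

\medskip\noindent\textbf{Step 2: Bounds valid for every design.}
With $Y=X\Omega^{1/2}$,
\[
A_\Omega(X)=\Omega^{1/2}(Y^\top Y+\sigma^2I)^{-1}Y^\top,\qquad
I-A_\Omega(X)X=\Omega^{1/2}(I+Y^\top Y/\sigma^2)^{-1}\Omega^{-1/2}.
\]
Since $W\succeq I$, we have $\zeta I\preceq\Omega_t\preceq(R^2+\zeta)I\preceq2R^2I$. Using $u/(u^2+\sigma^2)\le1/(2\sigma)$ on the singular values of $Y$, we obtain
\begin{equation}\label{eq:norms}
\|A_{\Omega_t}(X)\|_{\mathrm{op}}^2\le\frac{R^2}{2\sigma^2},\qquad
\|B_t\|_{\mathrm{op}}^2\le1+\frac{R^2}\zeta,\qquad\|Z_t\|_F\le L .
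\end{equation}

\medskip\noindent\textbf{Step 3: The retained frequencies.}
Write $f^\star=\sum_{j\le N}\theta_j\psi_j+h$. The matrix $Q=W^{1/2}\theta\theta^\top W^{1/2}/R^2$ lies in $\mathcal Q$. With $A_t=A_{\Omega_t}(X_t)$,
\[
\mathcal E(A_t,\theta\theta^\top;X_t)=\mathcal E(A_t,\Omega_t-\zeta I;X_t)+\langle Z_t,Q-Q_t\rangle\le\mathcal E(A_t,\Omega_t;X_t)+\langle Z_t,Q-Q_t\rangle .
\]
The simulated design $X_t$ and the observed design $X$ have the same law, and each is independent of $\Omega_t$. Average over $t$ and take expectations. By \eqref{eq:ogd}, \eqref{eq:bayes}, \eqref{eq:lower} and $L/\sqrt T\le\epsilon R^2/(1+\nu)$,
\[
\frac1T\sum_t\E\,\mathcal E(A_{\Omega_t}(X),\theta\theta^\top;X)\le(1+\epsilon)\pi^2\Opt+\frac L{\sqrt T}\le(1+2\epsilon)\pi^2\Opt .
\]
Let $\bar A=\frac1T\sum_tA_{\Omega_t}(X)$. Given the inputs, the noise vector $\boldsymbol\varepsilon$ is centered with covariance at most $\sigma^2I$. As $\mathcal E$ is convex in $A$,
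\[
\E|\bar A(X\theta+\boldsymbol\varepsilon)-\theta|^2\le\E\,\mathcal E(\bar A,\theta\theta^\top;X)\le(1+2\epsilon)\pi^2\Opt .
\]

\medskip\noindent\textbf{Step 4: The discarded frequencies.}
Put $\mathbf h=(h(x_i))_{i\le n}$. The rest of the error $\widehat f-f^\star$ is $\sum_j(\bar A\mathbf h)_j\psi_j-h$, a sum of two orthogonal terms. We have $\E|\mathbf h|^2=n\|h\|^2$ and $\|h\|^2\le R^2/\Lambda$. By \eqref{eq:norms} and \eqref{eq:lower}, its mean squared norm is at most
\[
(1+\nu/2)\|h\|^2\le\frac{\epsilon^2R^2}{1+\nu}\le\epsilon^2\pi^2\Opt .
\]
Minkowski's inequality now gives
\[
\Risk(\widehat f)\le(\sqrt{1+2\epsilon}+\epsilon)^2\pi^2\Opt\le(1.005\,\pi)^2\Opt\le10\,\Opt .
\]

\medskip\noindent\textbf{Step 5: Running time.}
Since $N\le r$ and $\tr W\le r\Lambda$, we have $T=\mathcal O(r^3\Lambda^3)$. Each round, and each term in line~8, costs $\mathcal O(nr^2+r^3)$. Finally $r\le\Lambda^{d/2s}$ and $\Lambda\le(2+\nu)^{20}$. \qed

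\subsection{Proof of Theorem~\ref{thm:rough}}

\noindent\textbf{Step 1: The upper bound.}
Take disjoint blocks $I_\ell$ of size $2^\ell$ for $\ell=0,\dots,J$, with $J$ as large as possible, so that $2^J\ge n/4$. Set $t_\ell=(2^\ell/4C_0)^{2s/p}$ and $f_{-1}=0$. Let $f_\ell=\Refine(f_{\ell-1},I_\ell,\mathbf 1)$, using the functions with $w_j\le t_\ell$.

Lemma~\ref{lem:kernel} gives $K(t_\ell)\le2^\ell/4$. It also gives $N(t_\ell)\le2^\ell/t_\ell$: for $t_\ell\ge1$ use $q/2s\le p/2s-1$, and otherwise $N(t_\ell)=0$. By Lemma~\ref{lem:refine}, the risks $E_\ell$ of $f_\ell$ satisfy
\[
E_\ell\le(R^2+\sigma^2)/t_\ell+E_{\ell-1}/4 .
\]
Since $t_\ell\le2t_{\ell-1}$ and $t_{-1}E_{-1}\le R^2$, induction gives $t_\ell E_\ell\le2(R^2+\sigma^2)$. Hence $E_J=\mathcal O(n^{-2s/p})$.

\medskip\noindent\textbf{Step 2: The lower bound.}
Let $O$ be an orbit of codimension $p$; it is a compact embedded submanifold. Fix a smooth $\chi$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For small $h$, the function $u_h(x)=\chi(\dist(x,O)^2/h^2)$ is smooth and invariant. In tubular coordinates, $\dist(x,O)^2$ is the squared length of the normal coordinate. So the support of $u_h$ has measure $\mathcal O(h^p)$, we have $\|u_h\|^2\asymp h^p$, and derivatives of order $k$ are $\mathcal O(h^{-k})$.

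Let $\Delta$ be the nonnegative Laplacian and fix an integer $a\ge s/2$. Then $\|(I+\Delta)^au_h\|^2=\mathcal O(h^{p-4a})$. By H\"older's inequality on the spectral coefficients, the squared Sobolev norm of $u_h$ is $\mathcal O(h^{p-2s})$. A multiple $f_h$ of $u_h$ therefore lies in $\F$ and has $\|f_h\|^2\ge c\,h^{2s}$, with $c>0$ independent of $h$.

Take $h$ to be a small constant times $n^{-1/p}$. With probability at least $1/2$, no input falls in the support of $f_h$. On that event the targets $f_h$ and $-f_h$ produce the same data, and the average of the two losses is at least $\|f_h\|^2$. Thus $\Opt\ge\frac12\|f_h\|^2=\Omega(n^{-2s/p})$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from graph $3$-coloring. We may assume that $C$ and $1/\eta$ are integers and, after adding isolated vertices, that the number $v$ of vertices is a positive multiple of $10$. Put
\[
k=v^2,\qquad b=2^{10}(75v^3)^9,\qquad m=3vb .
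\]

\noindent\textbf{Step 1: The lattice.}
Index $m$ coordinates by triples (vertex, color, tag) in $[v]\times[3]\times[b]$. The coordinates with a given vertex form a \emph{block}. Two distinct coordinates \emph{conflict} if they lie in the same block, or if they have adjacent vertices and equal colors. A \emph{witness} is a vector $u\in\{0,1\}^m$ with one $1$ in each block and no two conflicting $1$s. A graph with $\chi$ proper colorings has $\chi b^v$ witnesses.

For each $j\in\{0,\dots,2v\}$, the reduction does the following. It finds a prime $P\in[2^{j+1}b^v,2^{j+2}b^v]$, which takes randomized polynomial time, and draws $a\in\mathbb F_P^m$ uniformly. Let $\mathcal L\subseteq\Z^{m\times m}$ consist of the symmetric matrices $Z$ such that
\begin{enumerate}
\item[(i)] $Z_{ii'}=0$ whenever $i$ and $i'$ conflict;
\item[(ii)] within each row, the $v$ block sums are equal;
\item[(iii)] $Za\equiv0\pmod P$.
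\end{enumerate}
A basis of $\mathcal L$ is computable in polynomial time by Hermite normal form. We view $Z$ as a vector with $m^2$ entries.

The reduction will accept only after verifying a proper coloring. So assume $1\le\chi\le3^v$, and consider the $j$ with $2^{j-1}<\chi\le2^j$.

\medskip\noindent\textbf{Step 2: An isolated short vector.}
We claim that with probability at least $1/20$ there is a witness $u$ such that
\begin{equation}\label{eq:unique}
\{Z\in\mathcal L:0<|Z|^2\le3k/2\}=\{\pm uu^\top\}.
\end{equation}
Say that $\xi\in\Z^m$ \emph{survives} if $\langle a,\xi\rangle\equiv0\pmod P$. Any two distinct witnesses are linearly independent modulo $P$, so they survive independently, each with probability $1/P$. The expected number of surviving witnesses is $\gamma=\chi b^v/P\in[1/8,1/2]$. Exactly one survives with probability at least $\gamma-\gamma^2\ge1/10$.

Call an integer vector \emph{small} if its entries have absolute value at most $2v$; each entry then has at most $5v$ possible values. The choice of $b$ gives $(25v^2m)^{0.9}=b/2$. There are at most $(5vm)^{0.9v}\le(b/2)^v$ small nonzero vectors supported on at most $0.9v$ coordinates, and each survives with probability $1/P$. There are at most $(25v^2m)^{1.8v}=(b/2)^{2v}$ linearly independent pairs of small vectors jointly supported on at most $1.8v$ coordinates. Such a pair has a nonzero $2\times2$ minor of absolute value at most $8v^2<P$, so both of its vectors survive with probability $P^{-2}$. As $P\ge b^v$, none of these vectors or pairs survives, except with probability $2^{-v}+4^{-v}\le1/20$.

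Suppose both good events hold, and let $Z\in\mathcal L$ satisfy $0<|Z|^2\le3k/2$. Its rows are small and survive. If $Z$ had rank at least two, two independent rows would meet more than $1.8v$ nonzero columns. By symmetry each such column has more than $0.9v$ nonzero entries, so $|Z|^2>1.62k$, a contradiction. Thus $Z=\pm\xi\xi^\top$ for a nonzero real vector $\xi$.

By (i), $\xi$ has at most one nonzero entry per block. By (ii), it has exactly one in each block, and these entries are equal. Using (i) again, $Z=c\,uu^\top$ for a witness $u$ and a nonzero integer $c$. Since $|Z|^2=c^2k$, we get $c=\pm1$, and by (iii) $u$ is the surviving witness. Conversely $\pm uu^\top\in\mathcal L$ for this $u$. This proves \eqref{eq:unique}, which we assume from now on.

\medskip\noindent\textbf{Step 3: The regression instance.}
Set
\[
H=2^{19}C,\qquad d=\max\{2km^2,\ (2k)^{1/\eta},\ 72H^2k^3\},\qquad s=\frac d{2k},\qquad n=3Hd,
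\]
and embed $\mathcal L$ in $\Z^d$ by appending zeros. All sizes are polynomial in $v$. We have $\alpha=1/k$, $s\ge d^{1-\eta}$ and $s\ge m^2\ge\operatorname{rank}\mathcal L=q$.

A frequency $z\in\Z^d$ has Sobolev weight $\#\{z'\in\Z^d:|z'|\le|z|\}^{1/k}$. Let $z_\star\in\{0,1\}^d$ be the padded copy of $uu^\top$. An integer vector of squared length at most $k$ is a sum of $k$ elements of $\{0,\pm e_1,\dots,\pm e_d\}$. So $z_\star$ has weight at most $2d+1\le3d$. By \eqref{eq:unique}, every invariant frequency other than $0$ and $\pm z_\star$ has weight at least
\[
\binom d{3k/2}^{1/k}\ge\Big(\frac d{2k}\Big)^{3/2}\ge3Hd=n .
\]
The first three invariant eigenfunctions are therefore $1$, $\phi(x)=\sqrt2\cos(2\pi\langle z_\star,x\rangle)$ and the corresponding sine. Lemma~\ref{lem:refine}, with $f_0=0$, $c=\mathbf 1$, $I=[n]$ and $N=K=3$, gives $\Opt\le(1+3+3)/n$.

The target $f_\star=\phi/\sqrt{3d}$ lies in $\F$, so the learner has risk at most $7C/n$ on it. Let $\mathbb P_\star$ be the joint law of the data and the learner's coins under this target. By Markov's inequality, the event
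\[
\mathcal A=\big\{\|\sqrt{3d}\,\widehat f-\phi\|^2\le2^{-15}\big\}
\]
has $\mathbb P_\star(\mathcal A)\ge1-7\cdot2^{15}C/H\ge1/2$.

\medskip\noindent\textbf{Step 4: Running the learner on noise.}
The reduction does not know $z_\star$, so it cannot simulate $\mathbb P_\star$. It uses instead the law $\mathbb P_0$ of the zero target, under which the labels are independent standard Gaussians. By data processing,
\[
\mathbb P_\star(\mathcal A)\ln\frac1{\mathbb P_0(\mathcal A)}-\ln2\le\mathrm{KL}(\mathbb P_\star\,\|\,\mathbb P_0)=\frac{n\|f_\star\|^2}2=\frac H2 .
\]
Hence $\mathbb P_0(\mathcal A)\ge e^{-H}/4$. The learner reads polynomially many digits, and these can be sampled in polynomial time to within total variation distance $e^{-H}/8$. The simulated run therefore produces $\mathcal A$ with probability at least $e^{-H}/8$, a constant.

\medskip\noindent\textbf{Step 5: Reading off the coloring.}
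The set $\{|\phi|\le1/32\}$ has measure at most $1/32$. On $\mathcal A$, so does the set $\{|\sqrt{3d}\,\widehat f-\phi|\ge1/32\}$. Thus $\widehat f$ and $\phi$ have the same sign outside a set of measure $1/16$.

Draw $x$ uniformly and resample its $i$th coordinate. The sign of $\phi$ changes with probability $0$ if $(z_\star)_i=0$, and with probability $1/2$ if $(z_\star)_i=1$. The sign of $\widehat f$ accordingly changes with probability at most $1/8$ or at least $3/8$. By Hoeffding's inequality, $\mathcal O(\log d)$ circuit evaluations per coordinate recover all of $z_\star$ with probability at least $1/2$. The diagonal of $uu^\top$ is $u$, which gives a proper coloring.

The reduction runs in polynomial time, never accepts a graph that is not $3$-colorable, and accepts a $3$-colorable graph with probability bounded below by a positive constant. Repetition places $3$-coloring in $\mathrm{RP}$. \qed

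\end{document}
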